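# False edges that help: triangulation and collinearity in regression with a predictor graph

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Chordal graphs; collinearity; graph minors; prediction.

*MSC 2010:* Primary 62J07; secondary 62H12; 05C83.

*Abstract:* Penalties built from the conditional independence graph of $p$ predictors take the true graph as their ideal input. We ask whether it is ideal when the predictors may be arbitrarily collinear and only $a$ of them are marginally correlated with the response. Unless the graph is metrically close to a tree, its neighbourhood penalty can need $p$ observations, even for $a=2$ and even after each neighbourhood is standardized. For bounded degrees, deliberately added false edges reduce this to $O(\log p)$. We then determine the price of this protection. On a large $D$-dimensional lattice, the best standardized penalty with at most $M$ groups, $M\ge p^3$, needs $a\log p+a(a/\log M)^{D-2}$ observations, up to constant factors. On general graphs of bounded degree, a number of groups exponential in $a$ is sufficient and sometimes necessary. A screening estimator attains the corresponding $1/n$ error rates without any eigenvalue condition.

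## 1. INTRODUCTION

The coefficients of a linear model satisfy $\boldsymbol\beta=\boldsymbol\Omega\boldsymbol\Sigma_{xy}$, where $\boldsymbol\Omega$ is the precision matrix of the predictors and $\boldsymbol\Sigma_{xy}$ is their covariance with the response. If $\boldsymbol\Sigma_{xy}$ is sparse, then $\boldsymbol\beta$ is supported on a few neighbourhoods of the predictor graph. This motivates the SRIG model of Yu & Liu (2016) and its doubly sparse extension DSRIG (Stephenson, Ali & Darlington, 2019). The latter authors use the true graph as their best case, and they add a penalty to limit the harm done by false edges. Is the true graph really the best input?

Existing theory cannot settle this for strongly collinear predictors, such as the brain volumes to which DSRIG was applied. Its error bounds, including the recent one of He, Ali & Darlington (2026), depend on a restricted eigenvalue or convexity constant that collinearity can make arbitrarily small. The closest result without such a constant is due to Kelner et al. (2021). For any $k$-sparse $\boldsymbol\beta$ and a known graph of treewidth $t$, they obtain prediction error $\sigma^2kt/n$, up to logarithmic factors, in polynomial time. They also show that a polynomial dependence on $t$ is unavoidable for the preconditioned LASSO. On a $D$-dimensional lattice, however, $t$ has order $p^{1-1/D}$.

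We show that sparsity of $\boldsymbol\Sigma_{xy}$ removes the dependence on treewidth, provided that the groups come from chordal supergraphs of the true graph. Conversely, a family of groups fails whenever the graph has a complete minor, with one small branch set, whose branch sets are not all met by any single group. On lattices the two criteria match up to constants. In three dimensions, for example, polynomially many groups need a sample of order exactly $a\log p+a^2/\log p$, whereas the treewidth bound asks for at least $ap^{2/3}$.

Section 2 describes the estimators, Section 3 states their properties, and Section 4 discusses limitations. Assumptions are collected in the Appendix, and proofs in the Supplementary Information that follows it.

## 2. METHODS AND MOTIVATION

Let $X\sim\mathrm{MVN}(\mathbf 0,\boldsymbol\Sigma)$, where the off-diagonal support of $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ lies in a known graph $G$. Let $\mathcal N_i$ consist of node $i$ and its neighbours, and put $d=\max_i|\mathcal N_i|$. For a node set $\Gamma$, let $\partial\Gamma$ be its set of outside neighbours. The response is $Y=f+\epsilon$ with $f=\boldsymbol\beta^TX$ and $\mathrm{Var}(Y)=1$. Write $\mathbf c=\boldsymbol\Sigma_{xy}$ and $A=\{i:c_i\ne0\}$, with $|A|\le a$. The simulations of Stephenson, Ali & Darlington (2019, Scenario 1) have $|A|=4$.

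For centred variables, $\langle g,h\rangle$ denotes covariance and $\|g\|$ the associated norm. Their uncentred versions in a sample of size $n$ are $\langle g,h\rangle_n$ and $\|g\|_n$. Let $E_W$ be the span of $\{X_j:j\in W\}$, with population and sample projections $P_W$ and $\hat P_W$. The *error* of an estimate is
$$\|\hat f-f\|^2=(\hat{\boldsymbol\beta}-\boldsymbol\beta)^T\boldsymbol\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta).$$

### 2.1. Standardized Groups

DSRIG writes $\hat{\boldsymbol\beta}=\sum_i\mathbf V^{(i)}$, with $\mathbf V^{(i)}$ supported on the $i$th neighbourhood of the input graph, and minimizes
$$\tfrac12\Big\|Y-\sum_iX^T\mathbf V^{(i)}\Big\|_n^2+\lambda\sum_i\big\{\tau_i\|\mathbf V^{(i)}\|_2+\xi\|\mathbf V^{(i)}\|_1\big\}.\tag{1}$$
As with the LASSO, a single nearly collinear pair can defeat this penalty. The usual remedy is to standardize within groups (Simon & Tibshirani, 2012). For a family $\mathcal W$ of possibly overlapping groups (Obozinski, Jacob & Vert, 2011), we therefore take $\hat f=\sum_W\hat g_W$, where the $\hat g_W\in E_W$ minimize
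$$\tfrac12\Big\|Y-\sum_{W\in\mathcal W}g_W\Big\|_n^2+\lambda\sum_{W\in\mathcal W}\tau_W\|g_W\|_n.\tag{2}$$
When the groups are the neighbourhoods of an input graph, we call this *standardized SRIG*.

Standardization does not remove collinearity that runs around a cycle. Split a six-cycle into three adjacent pairs, each consisting of two nearly identical predictors. Let the sum of the three common values have tiny variance, and let $f$ be a rescaling of this sum. Each neighbourhood sees only two pairs, and so can be almost independent of $f$. A false edge joining opposite nodes creates a neighbourhood that sees all three.

### 2.2. Triangulating the Predictor Graph

**Definition 2.1.** *A triangulation of $G$ is a sequence $H=(K_1,\dots,K_m)$ of node sets, called bags, such that:*

1. *every node and every edge lies in a bag;*
2. *each bag contains a node that is in no earlier bag;*
3. *for $t>1$, the set $S_t=K_t\cap(K_1\cup\dots\cup K_{t-1})$ lies in a single earlier bag.*

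*Its cost at $A$ is*
$$\psi_H(A)=\sum_{t:\,K_t\cap A\ne\emptyset}(|K_t|+\log p).$$

Joining all pairs within each bag gives a chordal supergraph of $G$ (Lauritzen, 1996). Treewidth measures the largest bag, whereas $\psi_H(A)$ charges only for bags that meet $A$. Since $A$ is unknown, we use several triangulations, each of which places its large bags in different parts of the graph.

### 2.3. Estimation by Screening and Refitting

Given a list of $J$ triangulations, proceed as follows.

1. For each triangulation, retain the bags $K$ with $n\|\hat P_KY\|_n^2>6(|K|+\log p)$.
2. Fit least squares on the union of its retained bags.
3. Among the $J$ fits, choose the one with the smallest squared error on a validation sample of size $n$.

The running time is $J$ times a polynomial in $n$ and $p$. Jin, Zhang & Zhang (2014) also screen groups of variables, using a graph derived from the Gram matrix.

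## 3. ESTIMATOR PROPERTIES

Assumptions (B1)–(B3) of the Appendix hold throughout. The letter $C$ denotes a positive constant that may change between occurrences. It is absolute, except that for lattices it may depend on the dimension. We take $p$ larger than such a constant. No constant in an error bound depends on $\boldsymbol\Sigma$.

### 3.1. Finite Sample Error Upper Bounds

The first lemma replaces the contributions $c_i\boldsymbol\Omega_{\cdot i}$, whose fitted values may be large and nearly cancel, by orthogonal ones.

**Lemma 3.1.** *For any triangulation, $f=\sum_tf_t$, where the $f_t\in E_{K_t}$ are orthogonal and $\|f_t\|\le\|P_{K_t}Y\|$. In particular, $f_t=0$ unless $K_t$ meets $A$.*

**Theorem 3.2.** *Suppose that deterministic weights satisfy*
$$\tau_W^2\ge|W|,\qquad\sum_{W\in\mathcal W}e^{-\tau_W^2}\le1/p.\tag{3}$$
*Suppose that, in some triangulation, every bag meeting $A$ lies in a member of $\mathcal W_0\subseteq\mathcal W$. Put $\Psi=\sum_{W\in\mathcal W_0}\tau_W^2$ and let $n\ge C\Psi$. Discard the groups with $\tau_W^2>n/24$ and set $\lambda=2\sqrt{5/n}$. With probability at least $1-C/p$, every minimizer of (2) has error at most $C\sqrt{\Psi/n}$.*

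**Theorem 3.3.** *Let $\psi$ be the smallest cost at $A$ in a list of $J$ triangulations. If $n\ge C(\psi+\log J)$, then with probability at least $1-C/p$ the estimator of Section 2.3 has error at most $C(\psi+\log J)/n$.*

### 3.2. Failure of the True Graph

**Definition 3.4.** *A complete minor of $G$ is a collection of disjoint connected node sets $B_0,\dots,B_t$, every two of which are joined by an edge. It evades $\mathcal W$ if no member of $\mathcal W$ meets all of these branch sets.*

We say that a penalty *fails at sparsity $a$* if, for every $\eta>0$, there is a model with the following properties. Its predictors have unit variance and graph exactly $G$, with $|A|\le a$ and $\|f\|^2=1/2$. With probability at least $1-\eta$, every minimizer for every $\lambda>0$ has error at least $(1-\eta)\|f\|^2$. Thus even perfect tuning does essentially no better than predicting zero.

**Theorem 3.5.** *Let $n<p$ and assume (B4).*

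*(a) If all groups have size at most $n$ and a complete minor evades $\mathcal W$, then (2) fails at sparsity $|B_0|$.*

*(b) If $G$ has an edge, then (1) fails at sparsity one, for any input graph and simultaneously for all $\xi\ge0$.*

The *tree-length* of a connected graph is the least $r$ for which some triangulation has all bags of diameter at most $r$ in $G$ (Dourisboure & Gavoille, 2007). Chordal graphs have tree-length one. Any graph of treewidth at least $d^{14}$, including every large lattice of fixed dimension at least two, has tree-length at least 15.

**Corollary 3.6.** *Let $G$ be connected.*

*(a) If its tree-length is at least 15, then under (B4) standardized SRIG with the true graph fails at sparsity two for every $d\le n<p$.*

*(b) For $a=2$ and any $G$, one can draw $\lceil e^2d^2\log p\rceil$ random chordal supergraphs, without seeing the data, such that standardized SRIG run on each and followed by validation has error at most $C\sqrt{(d+\log p)/n}$. This holds with probability at least $1-C/p$ when $n\ge C(d+\log p)$, with oversized groups discarded as in Theorem 3.2.*

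*(c) If the tree-length is at most $r$, then the balls of radius $r$ satisfy Theorem 3.2 with $\Psi\le a(d^r+2\log p)$. In particular, a chordal graph needs no false edges.*

### 3.3. Sample Size and the Number of Groups

Let $n^*(G,a,M)$ be the least $n$ for which one can choose at most $M$ groups of size at most $n$, positive weights and $\lambda>0$, so that in every model satisfying (B1)–(B3), all minimizers of (2) have error at most $1/10$ with probability at least $1/2$. These choices may depend on $G$, $a$ and $n$.

**Theorem 3.7.**

*(a) For every $G$, if $M\ge2p(ed)^a$, then $n^*(G,a,M)\le Ca(d+\log p)$. With probability at least $1-1/p$, a suitable list of $\lceil(ed)^a\log p\rceil$ random triangulations contains one of cost at most $a(d+\log p)$.*

*(b) For each $h\ge2$ there is a graph of maximum degree three on $p=4^h+2^h-1$ nodes with the following property. If $a=bh$ for an integer $1\le b\le2^h$, and $M<2^{a/2}$, then $n^*(G,a,M)\ge(p/2)^{1/4}$.*

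Our main result gives the whole trade-off on lattices.

**Theorem 3.8.** *Let $G$ be the nearest-neighbour lattice $\{1,\dots,L\}^D$, where $D\ge2$ and $p=L^D$. Suppose that $2\le a\le L^{1/(D-1)}$ and $M\ge p^3$, and put*
$$\Phi=a\log p+a\left(\frac a{\log M}\right)^{D-2}.$$
*Then*
$$\Phi/C\le n^*(G,a,M)\le C\Phi.\tag{4}$$
*Moreover, for $n\ge C\Phi$, screening and refitting with a suitable random list of at most $M$ triangulations has error at most $C\Phi/n$ with probability at least $1-C/p$.*

Every estimator must pay the first term of $\Phi$, even for independent predictors. The second term is the price of collinearity for a penalty with $M$ groups. It is negligible in two dimensions. In three dimensions it becomes negligible only when $\log M$ reaches order $a/\log p$.

## 4. DISCUSSION AND FUTURE WORK

The true graph locates the support of $\boldsymbol\beta$, but its neighbourhoods need not carry any detectable signal. Lemma 3.1 shows that the bags of a triangulation always do. False edges can therefore be what makes prediction with a neighbourhood penalty possible.

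These are worst-case results, and no numerical study is reported. The upper bounds scale with $\mathrm{Var}(Y)$ rather than $\sigma^2$, so they are most informative at moderate signal-to-noise ratios. They require exact sparsity of $\boldsymbol\Sigma_{xy}$, a smaller signal class than that of Kelner et al. (2021), and a known graph containing every true edge. The lower bounds involving $M$ concern groups chosen from the graph alone and are not lower bounds for all algorithms. Whether groups adapted to the observed covariances can avoid the term $a^2/\log p$ in three dimensions is not resolved here.

## APPENDIX: Assumptions

**(B1)** The observations are independent copies of $(X,Y)$, with $X\sim\mathrm{MVN}(\mathbf 0,\boldsymbol\Omega^{-1})$. The matrix $\boldsymbol\Omega$ is unknown and positive definite, and $\omega_{ij}=0$ for distinct nodes that are not adjacent in $G$.

**(B2)** The error $\epsilon\sim\mathrm{Normal}(0,\sigma^2)$ is independent of $X$, and $\mathrm{Var}(Y)=1$.

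**(B3)** $1\le|A|\le a$.

**(B4)** The weights are positive and may depend on the data. For fixed $n$ and $p$, the ratio $\tau^{max}/\tau^{min}$ is bounded in probability, uniformly over models with unit-variance predictors and $\sigma^2=1/2$.

Deterministic weights satisfy (B4). So do the weights $\sqrt{d_i}/|\hat c_i|$ used for DSRIG, where $d_i$ is the size of the $i$th input neighbourhood. Indeed, $|\hat c_i|\le\|X_i\|_n\|Y\|_n$, and given the predictors, $\hat c_i=\langle X_i,Y\rangle_n$ is normal with variance $\|X_i\|_n^2/(2n)$.

## SUPPLEMENTARY INFORMATION: Proofs

We use three standard facts, valid for $x>0$.

**(F1)** If $E$ is a fixed $k$-dimensional space of linear functions of $X$ and $n\ge12(k+x)$, then $\frac12\|g\|\le\|g\|_n\le\frac32\|g\|$ on $E$, with probability at least $1-2e^{-x}$ (Davidson & Szarek, 2001).

**(F2)** $\Pr(\chi_k^2>2k+3x)\le e^{-x}$ (Laurent & Massart, 2000).

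**(F3)** Let $\mathcal T$ be a fixed set of linear functions of $X$ with norms at most one, and let $\gamma$ be a standard Gaussian vector in the Euclidean space of all such linear functions. With probability at least $1-2e^{-x}$ (Liaw et al., 2017),
$$\sup_{g\in\mathcal T}\big|\|g\|_n-\|g\|\big|\le C\Big(\mathbb E\sup_{g\in\mathcal T}|\langle\gamma,g\rangle|+\sqrt x\Big)\Big/\sqrt n.$$

We also use the standard bound $(e\Delta)^m$ on the number of connected $m$-sets containing a given node of a graph with degrees at most $\Delta$, where $\Delta\ge1$.

### S.1. Upper Bounds

*Proof of Lemma 3.1.* Put $U_t=K_1\cup\dots\cup K_t$ and $S_1=U_0=\emptyset$. Attaching each bag to an earlier bag containing $S_t$ gives a tree decomposition. Hence $S_t$ separates $K_t\setminus S_t$ from $U_{t-1}\setminus S_t$ in $G$. By the global Markov property, the residuals of $X_{K_t\setminus S_t}$ on $X_{S_t}$ equal its residuals on $X_{U_{t-1}}$. Thus
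$$P_{K_t}-P_{S_t}=P_{U_t}-P_{U_{t-1}}.$$
These projections are mutually orthogonal and their sum telescopes. Set $f_t=(P_{K_t}-P_{S_t})Y$. If $K_t\cap A=\emptyset$, then $P_{K_t}Y=0$. ∎

*Proof of Theorem 3.2.* Given Lemma 3.1, this is a slow-rate argument of the usual kind; compare Kelner et al. (2023, Proposition 2.10). By (3), (F1) and (F2) with $x=\tau_W^2$, the following hold for all retained groups with probability at least $1-3/p$: the norm comparison in (F1) holds on $E_W$, and $\|\hat P_W\epsilon\|_n\le\lambda\tau_W/2$.

Assign each bag meeting $A$ to a member of $\mathcal W_0$ containing it. Let $g_W^\circ$ be the sum of the $f_t$ assigned to $W$. Orthogonality gives $\sum_W\|g_W^\circ\|^2\le1$, so $\sum_W\tau_W\|g_W^\circ\|\le\sqrt\Psi$. Put
$$u=\hat f-f,\qquad\hat R=\sum_W\tau_W\|\hat g_W\|_n,\qquad R^\circ=\sum_W\tau_W\|g_W^\circ\|_n\le\tfrac32\sqrt\Psi.$$
Optimality yields
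$$\tfrac12\|u\|_n^2+\lambda\hat R\le\langle\epsilon,u\rangle_n+\lambda R^\circ\le\tfrac\lambda2(\hat R+R^\circ)+\lambda R^\circ.$$
Therefore $\|u\|_n^2\le21\sqrt{\Psi/n}$ and $\hat R\le3R^\circ$. It follows that $u'=u/\max(1,\|u\|)$ belongs to
$$\mathcal T=\Big\{g=\sum_Wg_W:\ g_W\in E_W,\ \sum_W\tau_W\|g_W\|\le10\sqrt\Psi,\ \|g\|\le1\Big\}.$$

For $s\ge1$, (F2) and (3) give
$$\Pr\Big(\max_W\|P_W\gamma\|^2/\tau_W^2>5s\Big)\le\sum_We^{-s\tau_W^2}\le p^{-s}.$$
Thus the expectation in (F3) is at most $C\sqrt\Psi$. Since (3) implies $\Psi\ge\log p$, taking $x=\log p$ gives $\|u'\|\le\|u\|_n+C\sqrt{\Psi/n}$. For $n\ge C\Psi$ this is less than one. Hence $u'=u$, and the bound follows. ∎

**Lemma S.1.** *Given $J$ fixed candidates and $n\ge C\log(Jp)$, validation selects one whose error is at most $C$ times the smallest error plus $C\log(Jp)/n$, with probability at least $1-3/p$.*

*Proof.* Let $u_j$ be the $j$th candidate minus $f$, and put $\rho^2=\{2+3\log(Jp)\}/n$. With the stated probability, (F1) holds for each $u_j$ and $|\langle\epsilon,u_j\rangle_n|\le\rho\|u_j\|_n$ on the validation sample. The selected index $k$ then satisfies $(\|u_k\|_n-\rho)^2\le(\|u_j\|_n+\rho)^2$ for every $j$. Hence $\|u_k\|\le3\|u_j\|+4\rho$. ∎

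*Proof of Theorem 3.3.* Fix a triangulation of cost $\psi$, and put $t_K=|K|+\log p$. The variable $Y-P_KY$ is independent of $X_K$ and has variance at most one. There are at most $p$ bags, so by (F2), with probability at least $1-1/p$,
$$n\|\hat P_K(Y-P_KY)\|_n^2\le6t_K\quad\text{for every bag }K.\tag{5}$$
On this event only bags meeting $A$ are retained.

Let $U$ be the union of all bags meeting $A$. Then $|U|\le\psi$ and $f\in E_U$. Outside a further event of probability $3/p$, (F1) holds on $E_U$ and $\|\hat P_U\epsilon\|_n^2\le5\psi/n$. If a bag meeting $A$ is not retained, then (5) gives
$$\|P_KY\|\le2\|P_KY\|_n\le4\sqrt{6t_K/n}.$$
By Lemma 3.1, the sum $f^\circ$ of the $f_t$ over retained bags satisfies $\|f-f^\circ\|^2\le96\psi/n$. The least squares fit therefore satisfies
$$\|\hat f-f\|^2\le4\|\hat f-f\|_n^2\le4\big(\|f-f^\circ\|_n^2+\|\hat P_U\epsilon\|_n^2\big)\le C\psi/n.$$
Lemma S.1 completes the proof. ∎

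### S.2. Complete Minors

*Proof of Theorem 3.5.* Kelner et al. (2021) also use minors to transfer ill-conditioned designs between graphs. Here the construction must in addition keep $\mathbf c$ sparse.

(a) If a node $j$ lies in no group, take any model with graph $G$ and $A=\{j\}$, scaled as required. Then $\langle\hat f,f\rangle=\hat{\boldsymbol\beta}^T\mathbf c=0$, and failure follows. If an edge $uv$ lies in no group, replace the given minor by $\{u\},\{v\}$. We may thus assume that every node, and every edge within a branch set, lies in a group.

*The model.* Choose a spanning tree and a root $r_k$ in each $B_k$. For $\delta>0$, define an invertible map $T$ on $\mathbb R^p$ whose coordinates are:

- $x_j$, for nodes outside the branch sets;
- $\delta^{-2}(x_u-x_v)$, for the edges $uv$ of the spanning trees;
- $\delta x_{r_k}$, for $1\le k\le t$;
- $x_{r_0}+\dots+x_{r_t}$.

We let $\delta\to0$ with $n$, $G$ and $\mathcal W$ fixed. Then $|x_j|=O(\delta^{-1})\|Tx\|_2$ for every $j$, and $|x_u-x_{r_k}|=O(\delta^2)\|Tx\|_2$ for $u\in B_k$.

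In the quadratic form $\|Tx\|_2^2$, replace each term $2x_{r_k}x_{r_l}$, $k<l$, by $2x_ux_v$, where $uv$ is an edge joining $B_k$ to $B_l$. Then add $\delta^3x_ux_v$ for each edge whose coefficient is still zero. Each change is $O(\delta)\|Tx\|_2^2$. The resulting matrix is
$$\boldsymbol\Omega=T^T\{\mathbf I+O(\delta)\}T.$$
For small $\delta$ it is positive definite with graph exactly $G$, and $\mathrm{Cov}(TX)\to\mathbf I$.

Set $\mathbf c=\kappa\mathbf 1_{B_0}$, where $\kappa>0$ makes $\|f\|^2=\mathbf c^T\boldsymbol\Omega\mathbf c=1/2$. Since $T\mathbf 1_{B_0}$ is a unit vector, $\kappa\to1/\sqrt2$.

*No group sees the signal.* If $W$ misses $B_0$, then $P_Wf=0$. Otherwise $W$ misses some $B_k$ with $k\ge1$. The vector $x=\kappa(\mathbf 1_{B_0}-\mathbf 1_{B_k})$ agrees with $\mathbf c$ on $W$, and $\|Tx\|_2=\kappa\delta$. For $g=v^TX\in E_W$,
$$|\langle g,f\rangle|=|v^T\mathbf c|=|v^Tx|\le\|g\|(x^T\boldsymbol\Omega x)^{1/2}=O(\delta)\|g\|.\tag{6}$$
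Rescaling the predictors to unit variance changes none of $G$, $A$, $f$ or the spaces $E_W$.

*The fitted contributions are bounded.* Each of the first $p-1$ coordinates of $TX$ lies in some $E_W$. Choose $n$ of them. Their sample matrix converges in law to a square standard Gaussian matrix, so they interpolate $Y$ with coefficients that are $O_P(1)$. Comparing a minimizer with this interpolant gives
$$\sum_W\tau_W\|\hat g_W\|_n\le\tau^{max}O_P(1)$$
simultaneously for all $\lambda>0$.

Since $|W|\le n$, the supremum of $\|g\|/\|g\|_n$ over $E_W\setminus\{0\}$ is almost surely finite, and its law does not depend on $\boldsymbol\Omega$. By (B4), $\sum_W\|\hat g_W\|=O_P(1)$. Now (6) gives
$$\|\hat f-f\|^2\ge\|f\|^2-2\langle\hat f,f\rangle\ge\|f\|^2-O_P(\delta).$$

(b) Use the same model with $B_0=\{u\}$ and $B_1=\{v\}$ for an edge $uv$, rescaled to unit variances. The predictors other than $X_u$ have covariance tending to $\mathbf I$, so $n$ of them interpolate $Y$ with coefficients $\alpha=O_P(1)$. Every node belongs to its own neighbourhood, so
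$$(\tau^{min}+\xi)\|\hat{\boldsymbol\beta}\|_2\le(\tau^{max}+\xi)\|\alpha\|_1.$$
By (6) with $W=\{u\}$, we have $c_u=O(\delta)$. Thus $\langle\hat f,f\rangle=\hat\beta_uc_u=O_P(\delta)$, uniformly in $\lambda$ and $\xi$. ∎

### S.3. General Graphs

**Lemma S.2.** *Give each node an integer level $\ell(i)\ge0$. For each $k$ and each component $\Gamma$ of $\{\ell\le k\}$ that contains a node of level $k$, form the level-$k$ bag*
$$\{i\in\Gamma:\ell(i)=k\}\cup\partial\Gamma.$$
*Listed by decreasing level, these bags form a triangulation.*

*Proof.* The nodes of $\partial\Gamma$ have higher levels and have already appeared, while the other nodes of the bag are new. If $\partial\Gamma\ne\emptyset$, let $k'$ be its smallest level. The component of $\{\ell\le k'\}$ containing $\Gamma$ gives an earlier bag containing $\partial\Gamma$. Finally, an edge lies in the bag where an endpoint of smallest level first appears. ∎

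*Proof of Theorem 3.7.* (a) Consider levels in $\{0,1\}$ that equal zero on $A$ and one on $\partial A$. The bags meeting $A$ are then $\Gamma\cup\partial\Gamma$, for the components $\Gamma$ of $A$. Their total cost is at most $a(d+\log p)$.

Take one group $\Gamma\cup\partial\Gamma$ for each connected $\Gamma$ with $|\Gamma|\le a$, and give it squared weight $3(d|\Gamma|+\log p)$. The count of connected sets gives both (3) and $|\mathcal W|\le2p(ed)^a$. Theorem 3.2 applies with $\Psi\le3a(d+\log p)$.

For the list, independently give each node level zero with probability $1/d$, and level one otherwise. The required pattern has probability at least $d^{-a}(1-1/d)^{a(d-1)}\ge(ed)^{-a}$, which proves the claim. This device is random separation (Cai, Chan & Chan, 2006); Kelner et al. (2021) use a similar percolation for sparse covariance matrices.

(b) Take a complete binary tree with $N=2^h$ leaves. Extend each leaf by a path of $N-1$ new nodes. Join every two paths by one edge, using each new node once. Any $b$ of these paths, including their leaves, form a complete minor together with the set $B_0$ of proper ancestors of those leaves. Here $|B_0|\le bh=a$.

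A group of size at most $n\le\sqrt N$ meets at most $n$ paths. It therefore meets all branch sets for at most a fraction $(n/N)^b\le2^{-a/2}$ of these minors. Some minor evades all $M$ groups, and Theorem 3.5 applies. Finally, $\sqrt N\ge(p/2)^{1/4}$. ∎

*Proof of Corollary 3.6.* (a) We use the layering partition of Chepoi & Dragan (2000); see Berger & Seymour (2024) for related characterizations of tree-length. Layer the nodes by distance from a root. Put two nodes of layer $k$ in the same cluster if a path within layers $k,k+1,\dots$ joins them.

The neighbours of a cluster in the preceding layer all lie in one cluster. Adding those neighbours to each cluster, and listing by increasing layer, therefore gives a triangulation. Some bag has diameter at least 15, so some cluster contains nodes $u,v$ at distance at least 13. Their layer satisfies $k\ge7$.

Let $P$ be a path joining them within layers $k,k+1,\dots$. Let $u=u_0,\dots,u_k$ and $v=v_0,\dots,v_k$ be shortest paths to the root. An equality $u_i=v_j$ forces $i=j\ge7$. Hence
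$$B_0=\{u_3,u_4\},\quad B_1=P\cup\{u_1,u_2\},\quad B_2=\{u_5,\dots,u_k\}\cup\{v_1,\dots,v_k\}$$
form a complete minor.

A neighbourhood has diameter at most two. If it meets $B_0$, it lies in layers below $k$ and so misses $P$. It also misses every $v_j$, since otherwise $j\le6$ and the distance from $u$ to $v$ would be at most $4+2+6=12$. To meet both $B_1$ and $B_2$, it would have to contain some $u_i$ and $u_j$ with $i\le2$ and $j\ge5$, which is impossible. Theorem 3.5 now applies.

(b) Use the random list of Theorem 3.7(a). In a successful triangulation, each bag meeting $A$ is the neighbourhood of a node of $A$ in the chordal supergraph. Apply Theorem 3.2 with $\tau_W^2=|W|+2\log p$, and then Lemma S.1.

(c) A bag of diameter at most $r$ that contains $i\in A$ lies in the ball of radius $r$ about $i$. This ball has at most $d^r$ nodes. Use the same weights as in (b). ∎

### S.4. Lattices

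*Proof of Theorem 3.8: upper bounds.* We combine nested dissection (George, 1973) with a random shift (Arora, 1998), and stop the dissection at a chosen scale. We triangulate the larger graph in which nodes at sup-distance one are adjacent.

Let $w=2^h\le a$, and choose $s$ uniformly from $\{0,\dots,w-1\}^D$. Let $\ell(x)$ be the largest $k\le h$ such that $2^k$ divides some coordinate of $x+s$. Then
$$\Pr\{\ell(x)\ge k\}\le D2^{-k}.$$
Call the nodes of level $h$ *wall nodes*. Partition the lattice into *cubes* according to the value of $\lfloor(x+s)/w\rfloor$; two cubes are neighbours if these values are at sup-distance one. Given a set $\mathcal Q$ of cubes, raise the wall nodes outside $\mathcal Q$ to level $h+1$. Lemma S.2 gives a triangulation $H(s,\mathcal Q)$.

*Levels below $h$.* These bags do not depend on $\mathcal Q$. A level-$k$ bag lies in a box of side $2^{k+1}+1$, and each of its nodes has a shifted coordinate divisible by $2^k$. Its size is therefore at most $C2^{k(D-1)}$. A node lies in at most $3^D$ such bags, and in none unless its level is at least $k$. Their expected total cost at $A$ is thus at most
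$$Ca\sum_{k<h}2^{-k}\big(2^{k(D-1)}+\log p\big)\le Ca(w^{D-2}+\log p).$$
By Markov's inequality, for at least half of the shifts this cost is at most four times the bound and $A$ contains at most $4Da/w$ wall nodes. Fix such a shift. Mark the cubes containing wall nodes of $A$, and let $\mathcal Q$ be the set of marked cubes.

*Levels $h$ and $h+1$.* No bag of level $h+1$ meets $A$. Consider a component $\Gamma$ defining a level-$h$ bag. The wall nodes of a cube form a connected union of faces sharing a corner. Hence the wall nodes of $\Gamma$ are exactly those of some $m$ cubes of $\mathcal Q$, and different components use different cubes.

Two wall nodes that are adjacent, or that border the same component of $\{\ell<h\}$, are within sup-distance $w$. They therefore lie in equal or neighbouring cubes. It follows that the $m$ cubes form a connected set, and that the bag consists of wall nodes in these cubes and their neighbours. Its size is between $m$ and $Cmw^{D-1}$. Summing over components gives
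$$\psi_{H(s,\mathcal Q)}(A)\le Ca(w^{D-2}+\log p).\tag{7}$$

*The penalty.* Let $\mathcal W$ contain all bags of level at most $h$, over all $s$ and all $\mathcal Q$ with $|\mathcal Q|\le4Da/w$. There are at most $p$ shifts, and so at most $p^2$ bags of level below $h$. A level-$h$ bag is determined by $s$ and its connected set of $m$ cubes, which leaves at most $p^2(e3^D)^m$ choices.

Thus $|\mathcal W|\le p^2e^{C_1a/w}$ for a constant $C_1$. Since $m\le|W|$, the weights $\tau_W^2=C(|W|+\log p)$ satisfy (3). Let $w$ be the least power of two that is at least $\max(1,3C_1a/\log M)$. For large $p$ we have $w\le a$ and $|\mathcal W|\le p^2M^{1/3}\le M$, and the right side of (7) is at most $C\Phi$. Theorem 3.2 proves the upper bound in (4).

*The list.* Draw $s$ at random, and put each cube in $\mathcal Q$ independently with probability $1/2$. If $\mathcal Q$ contains the marked cubes and none of their unmarked neighbours, the bags meeting $A$ are those described above. Hence (7) holds with probability at least $\frac12e^{-C_1a/w}$, provided $C_1$ was chosen large enough. A list of $J=\lceil2e^{C_1a/w}\log p\rceil\le M$ draws succeeds with probability at least $1-1/p$. Since $\log J\le C\Phi$, Theorem 3.3 applies. ∎

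*Proof of Theorem 3.8: lower bound.* The term $a\log p$ is classical. Take $\boldsymbol\Omega=\mathbf I$, $\sigma^2=1/2$ and $\boldsymbol\beta=\mathbf 1_S/\sqrt{2a}$ with $|S|=a$. Greedy packing gives at least $\{p/(4a)\}^{a/2}$ such sets with pairwise intersections of size at most $a/2$. The coefficient vectors have squared distances at least $1/2$, so error at most $1/10$ identifies $S$. The pairwise Kullback–Leibler divergences are at most $n$. As $a\le\sqrt p$, Fano's inequality gives $n^*\ge a\log p/C$.

Put $b=\lfloor\log M\rfloor+1$. If $D=2$ or $a<(D-1)b$, the second term of $\Phi$ is at most $Ca$ and we are done. Otherwise put
$$w=\left\lfloor\frac a{(D-1)b}\right\rfloor,\qquad t=bw,\qquad q=w^{D-2}.$$
Since $L\ge a^{D-1}$, both $t+2$ and $(t+1)q$ are at most $L$. We construct a random complete minor.

*Construction.* Write nodes as $(x,y,z)$ with $x\in\{1,\dots,L\}^{D-2}$. Split $\{1,\dots,t\}$ into $b$ consecutive blocks of length $w$. Let $\zeta_1,\dots,\zeta_b$ be independent and uniform on $\{1,\dots,w\}^{D-2}$, and set $x_k=\zeta_1+\dots+\zeta_j$ for $k$ in block $j$. Independently, choose each $z_k$ uniformly from $I_k=\{kq+1,\dots,kq+q\}$.

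Let $B_0$ consist of the nodes $(x_k,k,1)$, joined consecutively by shortest paths. Then $|B_0|\le(D-1)bw\le a$. Put $x'=(L-1,1,\dots,1)$ and $x''=(L,1,\dots,1)$. For $1\le k\le t$, let $B_k$ be the union of:

1. the segment $\{(x_k,k,z):2\le z\le z_k\}$;
2. a shortest path from $(x_k,k,z_k)$ to $(x',k,z_k)$;
3. the line $\{(x',y,z_k):1\le y\le L\}$;
4. the line $\{(x'',z_k,z):1\le z\le L\}$.

For all $k,l$, the node $(x',z_l,z_k)$ in piece 3 of $B_k$ is adjacent to $(x'',z_l,z_k)$ in piece 4 of $B_l$. Thus the $B_k$ are connected and pairwise adjacent. Each is also adjacent to $B_0$.

These sets are disjoint. For different indices, pieces 1 and 2 are distinguished by $y$, pieces 2 and 3 by $z$, and piece 1 from piece 3 by $x$. Only the fourth pieces have $x=x''$, and they have distinct values of $y$. The set $B_0$ has $z=1$ and $x\ne x''$, so it meets none of the pieces.

*Evasion.* Fix a group $W$ with $|W|\le n$. Let $m_k$ be the sum of three counts: its nodes with $y=k$, its nodes with $z\in I_k$, and its nodes with $y\in I_k$. Then $\sum_km_k\le3n$. In block $j$, choose an index $k_j$ minimizing $m_k$, so that $\sum_jm_{k_j}\le3n/w$.

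To meet $B_k$, the group must contain a node with $(x,y)=(x_k,k)$, with $z=z_k$, or with $y=z_k$. Given the variables of earlier blocks, each of $x_{k_j}$ and $z_{k_j}$ is uniform on $q$ values. This necessary event therefore has conditional probability at most $m_{k_j}/q$ when $k=k_j$. By the arithmetic–geometric mean inequality,
$$\Pr(W\text{ meets every branch set})\le\prod_{j=1}^b\frac{m_{k_j}}q\le\left(\frac{3n}{bw^{D-1}}\right)^b.$$

If $n\le bw^{D-1}/(3e)$, this is at most $e^{-b}<1/M$. Some realization then evades all $M$ groups. As $n<p$, Theorem 3.5 shows that the penalty fails at sparsity $a$. Finally,
$$bw^{D-1}\ge\frac{a^{D-1}}{C(\log M)^{D-2}},$$
which completes the proof of (4). ∎
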